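# Exact linear convergence of quantized distributed ADMM on randomly perturbed convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed convex optimization in which each agent holds a smooth convex cost and an arbitrary closed convex constraint set. Suppose that the sets are translated, and the costs tilted, by independent Gaussian vectors with standard deviation $\sigma$. We prove that, with probability at least $1-\delta$, linearized ADMM converges linearly to the exact solution of the perturbed problem whenever that problem has a primal–dual solution of size at most $R$. The number of iterations per digit is polynomial in $R/(\sigma\delta)$, the dimension, the number of agents and the inverse spectral gap. Linear convergence persists with a fixed number of bits per message. For strongly convex costs the tilts can be omitted, but the translations cannot. The main tool is an error bound for arbitrary monotone operators: under a Gaussian perturbation, the error bound constant on a compact set $Z$ is $O(w(Z)/(\sigma\delta))$ with probability $1-\delta$, where $w(Z)$ is the Gaussian width. As $\delta\to0$, this is sharp up to a universal factor for every $Z$.

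*Keywords:* distributed optimization, nonidentical constraints, ADMM, quantized communication, smoothed analysis, monotone operators

*Classification:* 90C25, 90C31, 47H05

## 1. INTRODUCTION

Distributed ADMM converges linearly for smooth, strongly convex, unconstrained problems [23]. Linear convergence is especially useful on channels of limited bandwidth. If the rate is known in advance, the quantization interval can be shrunk geometrically, and a fixed number of bits per message yields the exact solution [16, 17, 21].

Nonidentical constraint sets obstruct this approach. Alghunaim et al. [2] showed that, with agent-specific nonsmooth terms, a broad class of gradient and proximal methods has no dimension-independent linear rate in the worst case. The usual positive results assume additional structure, such as polyhedrality [28] or an intersection property [19]. Liu, Dou, Fan and Cheng [15] asked whether a small loss of accuracy can buy a better rate. They replace the consensus constraint by a quadratic penalty and obtain, for strongly convex costs, linear convergence to a biased solution. This leaves open how exceptional the slow instances of the exact method are, and whether the other instances share a rate that can be built into a quantizer.

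A qualitative answer is essentially classical. A maximal monotone operator is differentiable almost everywhere in the interior of its domain [18]. Hence the proximal point method converges linearly for almost every solvable right-hand side [22]. See [6] for finer generic properties of semi-algebraic problems. These results give no value for the rate.

Quantitative results in the spirit of smoothed analysis [25] are known for first-order methods on matrix games [4] and on random linear programs [27]. Both rely on polyhedral structure. In online learning, the stability of randomly perturbed minimizers has been estimated at a single scale [1, 26]. Primal–dual methods need an estimate at all scales, for operators that are not gradients. To our knowledge, no polynomial estimate of this kind was available for general convex sets.

The contributions are as follows.

1) We bound the error bound constant of an arbitrary monotone operator under a Gaussian perturbation (Theorem 3.1). The bound depends on the region only through its Gaussian width, and its tail is asymptotically sharp for every compact region (Theorem 4.1).

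2) For Gaussian translations of the sets and tilts of the costs, we obtain a polynomial linear rate for distributed ADMM, with or without quantization. It holds with high probability, given a bound on a primal–dual solution (Theorem 3.2). No strong convexity, polyhedrality or boundary smoothness is assumed.

3) For strongly convex costs, translations alone suffice (Theorem 3.3). Tilts alone do not, even for two compact planar sets satisfying Slater's condition (Theorem 4.2).

4) On every Gaussian-perturbed maximal monotone inclusion with a solution within a given distance of the start, a restarted proximal point method needs polynomially many expected steps per digit of the residual (Corollary 3.4). This covers general conic programs and convex–concave games.

Section 2 gives the model. Section 3 presents the algorithm and the main results, and Section 4 gives examples showing their limits. Section 5 concludes. The proofs are in the Appendix.

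## 2. PRELIMINARIES

### 2.1. Graph theory

There are $n\ge2$ agents on a connected undirected graph. The mixing matrix $W$ is symmetric and doubly stochastic, and $W_{ij}>0$ exactly when $i=j$ or $i,j$ are adjacent. Put $L=I-W$, so that $0\preceq L\preceq2I$. Let $\gamma$ be the smallest positive eigenvalue of $L$, and let $L^\dagger$ be the pseudoinverse.

### 2.2. Notation

Local vectors $x_i\in\mathbb R^m$ form the rows of $x\in\mathbb R^{n\times m}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|x\|_G^2=\langle x,Gx\rangle$. The consensus subspace is $\mathcal C=\{x:x_1=\dots=x_n\}$, with orthogonal projector $\Pi$. The normal cone operator of a convex set $K$ is $N_K$.

A set-valued operator $\mathcal A$ is monotone if $\langle v-v',z-z'\rangle\ge0$ whenever $v\in\mathcal Az$ and $v'\in\mathcal Az'$. The letter $g$ denotes a standard Gaussian vector. The Gaussian width of a nonempty compact set $Z\subset\mathbb R^N$ is
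$$w(Z)=\mathbb E\max_{z\in Z}\langle z,g\rangle .$$
It is at most $R\sqrt N$ for a ball of radius $R$, and at most $\sqrt{2\ln N}$ for the probability simplex.

### 2.3. Problem formulation

The agents solve
$$\min_{x\in\mathcal C}\ f(x)+h(x),\qquad f(x)=\sum_{i=1}^nf_i(x_i),\quad h(x)=\sum_{i=1}^nh_i(x_i). \tag{1}$$
The main case is that $h_i$ is the indicator of a private set $K_i$. Private nonsmooth costs may also be included in $h_i$.

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex with $L_f$-Lipschitz gradient. Each $h_i$ is proper, closed and convex.

**Assumption 2.** For arbitrary deterministic nominal data $\bar f_i,\bar h_i$,
$$f_i=\bar f_i-\langle t_i,\cdot\rangle,\qquad h_i=\bar h_i(\cdot-s_i),$$
where all $s_i,t_i$ are independent with law $\mathcal N(0,\sigma^2I_m)$ and $\sigma>0$.

**Assumption 2′.** The functions $h_i$ are as in Assumption 2. The costs $f_i$ are deterministic, and $\frac1n\sum_if_i$ is $\mu_f$-strongly convex with $\mu_f>0$.

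For constraint sets, these assumptions say that $K_i=\bar K_i+s_i$. The perturbation is drawn once and is part of the data. The agents need not know it.

A *KKT pair* of (1) is a pair $(x^*,y^*)$ with
$$x^*\in\mathcal C,\qquad y^*\in\partial h(x^*),\qquad \Pi(\nabla f(x^*)+y^*)=0. \tag{2}$$
Then $x^*$ solves (1). Let $\mathcal E_R$ be the event that some KKT pair satisfies
$$\max\{\|x^*\|,\|y^*\|,\|\nabla f(x^*)\|\}\le R.$$

**Remark 1.** Let the $h_i$ be indicators of compact sets. For fixed costs, the optimal value of (1) is a convex function of $s$. It is subdifferentiable in the interior of its domain, and the negative of a subgradient is a multiplier $y^*$. The boundary of this convex domain is a null set. Hence, almost surely, (1) is either infeasible or has a KKT pair.

Slater's condition gives an explicit $R$. Suppose that the $K_i$ lie in $B(0,D)$ and contain $B(x^\circ,\varsigma)$, and that $\|\nabla f_i\|\le M_f$ on $B(0,D)$. Then
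$$\varsigma\sum_i\|y_i^*\|\le\sum_i\langle y_i^*,x_i^*-x^\circ\rangle\le2nM_fD.$$
Thus $\mathcal E_R$ holds with $R=\max\{\sqrt nD,\sqrt nM_f,2nM_fD/\varsigma\}$.

### 2.4. Quantizer design

Split the interval of length $l$ centered at $\hat a$ into $2^b$ equal cells. Let $Q(a;\hat a,l)$ be the cell midpoint nearest to $a$, with ties broken by a fixed rule. It is specified by $b$ bits, and
$$|a-\hat a|\le l/2\quad\Longrightarrow\quad|Q(a;\hat a,l)-a|\le l\,2^{-b-1}. \tag{3}$$
We say that the quantizer *saturates* if $|a-\hat a|>l/2$. As in [15, 21], it acts coordinatewise, is centered at the previous quantized value, and uses lengths $l_k=l_0\theta^k$.

## 3. ALGORITHM DESIGN AND CONVERGENCE ANALYSIS

### 3.1. Algorithm design

Set $c=1/(L_f+3)$. For a state $q=(x,\lambda)$ with $\lambda\in\mathcal C^\perp$, define $\Phi q=(x^+,\lambda^+)$ by
$$x^+=\operatorname{prox}_{ch}\big(x-c[\nabla f(x)+Lx+\lambda]\big),\qquad\lambda^+=\lambda+Lx^+. \tag{4}$$
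This is the known linearized ADMM [5, 14]. It is also the iteration of [15] with the penalty replaced by exact consensus. For an indicator $h_i$, the proximal map is the projection onto $K_i$.

**Algorithm 1.** Quantized ADMM

**Initialization:** Choose $b,l_0,\theta$. Set $\hat x_i^0=\lambda_i^0=0$.

**Update flows:** For $k=0,1,\dots$, each agent $i$ performs the following steps.

1. $x_i^{k+1}=\operatorname{prox}_{ch_i}\big(\hat x_i^k-c[\nabla f_i(\hat x_i^k)+(L\hat x^k)_i+\lambda_i^k]\big)$.
2. $\hat x_i^{k+1}=Q(x_i^{k+1};\hat x_i^k,l_0\theta^k)$.
3. Send the $mb$ bits specifying $\hat x_i^{k+1}$ to the neighbors, and receive theirs.
4. $\lambda_i^{k+1}=\lambda_i^k+(L\hat x^{k+1})_i$.

**Remark 2.** The lengths $l_k$ are summable, so a poor choice of $(l_0,\theta)$ makes the solution unreachable. The choice must be made before the run. This is why we need a numerical bound on the rate, and not only generic linear convergence.

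### 3.2. Convergence analysis

#### 3.2.1. An error bound for monotone operators

Let $\mathcal A$ be a monotone operator on $\mathbb R^N$, and let $Z$ be nonempty and compact. For $u\in\mathbb R^N$ and $\rho>0$, define
$$\omega(u,\rho)=\sup\{\|z-z^*\|:\ z,z^*\in Z,\ u\in\mathcal Az^*,\ v\in\mathcal Az,\ \|v-u\|\le\rho\},$$
with $\sup\emptyset=0$. Put $\kappa(u)=\sup_{\rho>0}\omega(u,\rho)/\rho$. If $\kappa(u)$ is finite, then
$$\|z-z^*\|\le\kappa(u)\|v-u\|\qquad\text{whenever }z,z^*\in Z,\ u\in\mathcal Az^*,\ v\in\mathcal Az. \tag{5}$$
Where measurability is in doubt, expectations and probabilities are outer ones.

**Theorem 3.1.** *There is a universal constant $C_0$ with the following property. Let $u$ be Gaussian, with any mean and with covariance at least $\sigma^2I$. Then, for every monotone $\mathcal A$, every nonempty compact $Z$ and all $\rho,\Lambda>0$,*
$$\mathbb E\,\omega(u,\rho)\le C_0\frac{w(Z)}{\sigma}\rho,\qquad\mathbb P\{\kappa(u)>\Lambda\}\le C_0\frac{w(Z)}{\sigma\Lambda}. \tag{6}$$

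Proof. See Appendix 6.1. □

The dimension does not appear in (6). For example, every monotone variational inequality on the simplex has, after perturbation,$$\kappa(u)=O\big(\sqrt{\ln N}/(\sigma\delta)\big)$$
with probability at least $1-\delta$.

#### 3.2.2. General convex objective functions

Given $R>0$ and $\delta\in(0,1)$, put
$$\Gamma=C_1\gamma^{-3/2}\Big(1+\frac{R\sqrt{nm}}{\sigma\delta}\Big),\qquad A=R\big(c^{-1/2}+2\gamma^{-1/2}\big),\qquad\tau=\frac1{16\Gamma^2}, \tag{7}$$
where $C_1\ge3$ is specified below. Choose
$$\theta=1-\tau,\qquad l_0=4A,\qquad b=\Big\lceil\log_2\frac{2\sqrt{nm/c}}{\tau}\Big\rceil. \tag{8}$$

**Theorem 3.2.** *Under Assumptions 1 and 2, there is a constant $C_1$, depending only on $L_f$, with the following property. Outside an event of probability at most $\delta$, if $\mathcal E_R$ holds, then:*

*(a) The iteration (4), started at $q^0=0$, satisfies $\|x^k-x^*\|\le A(1-2\tau)^k$ for all $k\ge0$.*

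*(b) Algorithm 1 with the parameters (8) never saturates, and $\|x^{k+1}-x^*\|\le A\theta^k$ for all $k\ge0$.*

*Moreover, almost surely, if a KKT pair exists, then it is unique and (4) converges linearly from every initial state.*

Proof. See Appendix 6.2. □

Thus accuracy $\varepsilon<A/2$ takes $O(\Gamma^2\log(A/\varepsilon))$ rounds, with $O(\log(nm\Gamma))$ bits per coordinate per round. The exceptional event does not depend on $\varepsilon$.

#### 3.2.3. Strongly convex objective functions

**Theorem 3.3.** *Under Assumptions 1 and 2′, all conclusions of Theorem 3.2 hold, with $C_1$ depending only on $L_f$ and $\mu_f$.*

Proof. See Appendix 6.3. □

#### 3.2.4. General monotone inclusions

Let $\mathcal A$ be maximal monotone. To solve $u\in\mathcal Az$, consider the resolvent $J=(I+\mathcal A-u)^{-1}$. The proximal point method iterates $J$. Halpern's iteration from an anchor $a$ is
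$$a^0=a,\qquad a^{j+1}=\tfrac1{j+2}\,a+\tfrac{j+1}{j+2}\,Ja^j .$$
We restart it in the standard way; see [20] for restarted Halpern methods. Given $R>0$, stage $\ell=0,1,\dots$ runs until $\|a^j-Ja^j\|\le2^{-\ell-1}R$. Its last point is the next anchor.

**Corollary 3.4.** *Let $u$ be as in Theorem 3.1, and fix a starting point $z^0$. Let $Z$ be a nonempty compact set containing $\operatorname{dom}\mathcal A\cap B(z^0,2R)$. Let $\mathcal F$ be the event that a solution $z^*$ exists in $B(z^0,R)$.*

*(a) Outside an event of probability at most $\delta$, if $\mathcal F$ holds, then*
$$\|J^kz^0-z^*\|\le R(1+\Lambda^{-2})^{-k/2},\qquad\Lambda=1+\frac{C_0w(Z)}{\sigma\delta}.$$

*(b) Let $T$ be the number of evaluations of $J$ that the restarted method uses to reach $\|z-Jz\|\le\varepsilon<R$. Then*
$$\mathbb E[T\mathbf 1_{\mathcal F}]\le\Big(5+\frac{4C_0w(Z)}{\sigma}\Big)\Big\lceil\log_2\frac R\varepsilon\Big\rceil .$$

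Proof. See Appendix 6.4. □

One can always take $w(Z)\le2R\sqrt N$. For the KKT operator of a conic program, $u$ consists, up to sign, of the objective vector and the right-hand side. The corollary therefore applies to semidefinite programs, for example, with an arbitrary unperturbed constraint matrix.

## 4. EXAMPLES

The first example shows that the Gaussian width and the tail $1/\Lambda$ in (6) are both necessary.

**Theorem 4.1.** *Let $Z$ be nonempty and compact, and let $u\sim\mathcal N(0,\sigma^2I)$. There is a maximal monotone operator for which*
$$\liminf_{\Lambda\to\infty}\ \Lambda\,\mathbb P\{\kappa(u)>\Lambda\}\ge\frac{w(Z)}{2\sigma}.$$

Proof. See Appendix 6.5. □

The second example shows that the sets must be perturbed. Take $n=m=2$ and $W=\frac12\mathbf 1\mathbf 1^{\rm T}$. Let the $h_i$ be the indicators of
$$K_1=\{(\alpha,\beta):|\alpha|^{3/2}\le\beta\le1\},\qquad K_2=\{(\alpha,\beta):|\alpha|\le\beta\le1\},$$
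and let
$$f_i(x_i)=\tfrac12\|x_i+(0,1)\|^2-\langle t_i,x_i\rangle .$$
The costs are strongly convex, the sets are compact, and their intersection has nonempty interior.

**Theorem 4.2.** *For all sufficiently small $t_1,t_2$ such that the first coordinate of $t_1$ is nonzero, the unique solution is $x^*=0$. The iterates $x^k$ of (4), started at $q^0=0$, do not converge to it R-linearly.*

Proof. See Appendix 6.6. □

These tilts form a nonempty open set. It has positive probability under every nondegenerate Gaussian law.

## 5. CONCLUSION

Slow convergence of ADMM under nonidentical convex constraints is unstable under independent translations of the sets, together with tilts when the cost is not strongly convex. Given a bound on a KKT pair, the resulting rate is polynomial with high probability. It can therefore be used to design a finite-bit quantizer that introduces no bias.

The results concern exact solutions of the perturbed instance. We do not claim that adding noise is better than a penalty for approximating a prescribed nominal instance. Theorem 3.1 is sharp in the sense of Theorem 4.1, but we have not shown that the powers of $\gamma$ and $\Gamma$ in Theorem 3.2 are optimal.

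## 6. APPENDIX

### 6.1. Proof of Theorem 3.1

We first treat a smooth monotone map $S:\mathbb R^N\to Z$ with bounded derivatives of all orders, where $Z$ is compact and convex. Later, $S$ will approximate a truncated inverse of $\mathcal A$.

Write $w=w(Z)$ and $d=\operatorname{diam}Z$. Comparing $Z$ with a segment of length $d$ gives $d\le\sqrt{2\pi}\,w$. Define
$$\Psi=\operatorname{div}S+\|DS\|_{\rm op},\qquad B(u)=\max_{z,z'\in Z}\langle z-z',u\rangle,$$
$$\omega_S(u,\rho)=\max_{\|p\|\le\rho}\|S(u+p)-S(u)\|.$$
By monotonicity, the symmetric part of $DS$ is positive semidefinite. In particular, $\operatorname{div}S\ge0$. Also, $\mathbb EB(g)=2w$.

**Lemma 6.1.** $\mathbb E\Psi(g)\le8w$.

Proof. Subtracting a constant from $S$, assume that $0\in Z$. Put
$$\phi(g)=\langle S(g),g\rangle,\qquad\chi(g)=\max_{z\in Z}\langle z,g\rangle .$$
Gaussian integration by parts states that $\mathbb E\operatorname{div}V=\mathbb E\langle V,g\rangle$. As in [1], it gives
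$$\mathbb E\operatorname{div}S=\mathbb E\phi\le w.$$
This controls the symmetric part $\Sigma$ of $DS$.

To control the skew part $\Omega$, we use the second-order minors of $DS$. Minors of monotone maps also underlie the regularity theory in [3]. Since $\Sigma\succeq0$,
$$\|\Omega\|^2\le(\operatorname{tr}\Sigma)^2-\|\Sigma\|^2+\|\Omega\|^2=(\operatorname{div}S)^2-\operatorname{tr}\big((DS)^2\big).$$
The right side equals $\operatorname{div}[(\operatorname{div}S)S-(DS)S]$. Hence
$$\mathbb E\|\Omega\|^2\le\mathbb E[\phi\operatorname{div}S]-\mathbb E\langle g,(DS)S\rangle .$$
We have $\langle g,(DS)S\rangle=\langle\nabla\phi,S\rangle-\|S\|^2$. Integration by parts for the field $\phi S$ gives
$$\mathbb E\langle\nabla\phi,S\rangle=\mathbb E\phi^2-\mathbb E[\phi\operatorname{div}S].$$
Using $\phi\le\chi$ and $\operatorname{div}S\ge0$, we obtain
$$\mathbb E\|\Omega\|^2\le2\mathbb E[\phi\operatorname{div}S]-\mathbb E\phi^2+\mathbb E\|S\|^2\le2\mathbb E[\chi\operatorname{div}S]+d^2 .$$

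The function $\chi$ is nonnegative and $d$-Lipschitz, with mean $w$. The Gaussian Poincaré inequality gives $\mathbb E\chi^2\le w^2+d^2$. Therefore
$$\mathbb E[\chi\operatorname{div}S]=\mathbb E[\chi\phi]-\mathbb E\langle\nabla\chi,S\rangle\le w^2+2d^2 .$$
It follows that $\mathbb E\|\Omega\|^2\le2w^2+5d^2\le36w^2$. Finally, $\Psi\le2\operatorname{div}S+\|\Omega\|$. □

The next lemma converts an average of derivatives into a bound that is uniform over all directions.

**Lemma 6.2.** *For every $u\in\mathbb R^N$ and $r\in(0,1)$, with $Y=\sqrt{1-r^2}\,u+rg$,*
$$\omega_S(u,r/10)\le9r\big(\mathbb E\Psi(Y)+B(u)\big).$$

Proof. Put $\bar\omega=\omega_S(u,r/10)$ and
$$U=S(Y)-S(u),\qquad X=r\langle U,g\rangle+r^2B(u).$$
For $\|p\|\le r/10$, let $\Delta_p=S(u+p)-S(u)$. We have $Y-u=rg-\zeta u$ with $0\le\zeta\le r^2$. Monotonicity gives
$$\langle U-\Delta_p,\ rg-\zeta u-p\rangle\ge0 .$$
Since $U-\Delta_p\in Z-Z$, this implies
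$$\langle\Delta_p,rg-p\rangle\le X-\langle U,p\rangle. \tag{9}$$
Taking $p=0$ shows that $X\ge0$. Integration by parts gives
$$\mathbb EX=r^2\big(\mathbb E\operatorname{div}S(Y)+B(u)\big).$$

Apply (9) to $-p$ and take expectations. This gives $-\langle\mathbb EU,p\rangle\le\mathbb EX+r\bar\omega/10$. Substituting in (9),
$$\langle\Delta_p,rg-p\rangle\le X+\mathbb EX+|\langle U-\mathbb EU,p\rangle|+r\bar\omega/10. \tag{10}$$
The right side is nonnegative, so it also bounds the positive part of the left side. The expectation of that positive part is at least
$$r\|\Delta_p\|\,\mathbb E(g_1-0.1)_+\ge r\|\Delta_p\|/3.$$

The Gaussian $L^1$ Poincaré inequality [11] states that $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E\|\nabla F\|$. Applied to $F(g)=\langle S(Y),p\rangle$, it gives
$$\mathbb E|\langle U-\mathbb EU,p\rangle|\le0.13\,r^2\,\mathbb E\|DS(Y)\|_{\rm op}.$$
Take expectations in (10) and maximize over $p$. The result is
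$$\tfrac7{30}\bar\omega\le2r\big(\mathbb E\Psi(Y)+B(u)\big),$$
which proves the lemma. □

*The estimates for smooth maps.* Let $u$ be standard Gaussian. If $\rho>1/40$, then $\omega_S(u,\rho)\le40d\rho$. If $\rho\le1/40$, apply Lemma 6.2 with $r=10\rho$. After averaging over $u$, the vector $Y$ is standard Gaussian. Lemma 6.1 therefore gives
$$\mathbb E\,\omega_S(u,\rho)\le Cw\rho\qquad(\rho>0), \tag{11}$$
with a universal constant $C$.

To treat all scales at once, let
$$P_t\Psi(u)=\mathbb E\Psi\big(e^{-t}u+\sqrt{1-e^{-2t}}\,g\big),\qquad M(u)=\sup_{T>0}\frac1T\int_0^TP_t\Psi(u)\,dt .$$
Hopf's maximal inequality [10] states that, for a Markov operator $P$ preserving a probability measure and for $\Psi\ge0$,
$$\mathbb P\Big\{\sup_{k\ge1}\frac1k\sum_{j<k}P^j\Psi>\Lambda\Big\}\le\frac{\mathbb E\Psi}{\Lambda}.$$
Apply this to $P=P_\eta$ and let $\eta\downarrow0$. Since $t\mapsto P_t\Psi(u)$ is continuous, Riemann sums and Fatou's lemma give
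$$\mathbb P\{M>\Lambda\}\le8w/\Lambda.$$

Let $t(r)=-\frac12\ln(1-r^2)$, and fix $\rho\le1/40$. Since $t(10\rho)\le t(20\rho)/4$, some $r\in[10\rho,20\rho]$ satisfies $P_{t(r)}\Psi(u)\le\frac43M(u)$. Apply Lemma 6.2 with this $r$. Together with the bound for $\rho>1/40$, it gives
$$\sup_{\rho>0}\frac{\omega_S(u,\rho)}\rho\le240M(u)+180B(u)+40d.$$
Markov's inequality for the last two terms now yields
$$\mathbb P\Big\{\sup_{\rho>0}\frac{\omega_S(u,\rho)}\rho>\Lambda\Big\}\le\frac{Cw}\Lambda. \tag{12}$$

A Gaussian vector with covariance at least $\sigma^2I$ has the law of $u_0+\sigma g$, with $u_0$ independent of $g$. Condition on $u_0$ and consider the map $S(u_0+\sigma\,\cdot)$. Then (11) and (12) hold with $w$ replaced by $w/\sigma$.

*General operators.* Now let $\mathcal A$ and $Z$ be as in the theorem. We may assume that $w(Z)>0$ and that $Z$ meets $\operatorname{dom}\mathcal A$, since otherwise $\omega=0$. Choose a compact convex set $Z'$ with
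$$Z\subset\operatorname{int}Z',\qquad w(Z')\le2w(Z).$$
Let $\hat{\mathcal A}$ be a maximal monotone extension of $\mathcal A$. Its domain meets $\operatorname{int}Z'$, so $\hat{\mathcal A}+N_{Z'}$ is maximal monotone. This sum has bounded domain and is therefore surjective [7].

Thus $S=(\hat{\mathcal A}+N_{Z'})^{-1}$ is maximal monotone, is defined everywhere and has range in $Z'$. Moreover, $z\in S(v)$ whenever $z\in Z$ and $v\in\mathcal Az$.

By [18], $S$ is single-valued on a set $\mathcal D$ of full Lebesgue measure. It is continuous at each point of $\mathcal D$, because it is bounded and has closed graph. The maps
$$S_j(v)=\mathbb ES(v+g/j)$$
are smooth and monotone, take values in $Z'$ and have bounded derivatives. They converge to $S$ on $\mathcal D$.

Let $u\in\mathcal D$ and $z\in S(v)$, with $\|v-u\|\le\rho$ and $z\ne S(u)$. Let $e$ be the unit vector in the direction of $z-S(u)$. Choose $v_i\in\mathcal D$ with $v_i\to v$ and $(v_i-v)/\|v_i-v\|\to e$. Monotonicity gives $\liminf_i\langle S(v_i)-z,e\rangle\ge0$, so
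$$\liminf_i\|S(v_i)-S(u)\|\ge\|z-S(u)\|.$$
Consequently, for every $u\in\mathcal D$ and every $\rho>0$,
$$\omega(u,\rho)\le\liminf_j\omega_{S_j}(u,2\rho).$$
It also follows that $\kappa(u)\le2\liminf_j\sup_\rho\omega_{S_j}(u,\rho)/\rho$. Fatou's lemma transfers (11) and (12) to (6). □

### 6.2. Proof of Theorem 3.2

In this proof, $C$ denotes constants depending only on $L_f$. We use $\gamma\le2$ without further mention. Put
$$G=c^{-1}I-L,\qquad\|q\|_H^2=\|x\|_G^2+\|\lambda\|_{L^\dagger}^2 .$$
Then $(L_f+1)I\preceq G\preceq(L_f+3)I$. The optimality condition of the proximal step in (4) is
$$y^+:=G(x-x^+)-\nabla f(x)-\lambda^+\in\partial h(x^+). \tag{13}$$
A KKT pair gives a fixed point $q^*=(x^*,\lambda^*)$ of $\Phi$, where $\lambda^*=-\nabla f(x^*)-y^*$.

*Step 1: descent.* Consider two states, and let $\Delta$ denote differences of corresponding quantities. By (13) and monotonicity of $\partial h$,
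$$0\le\langle G(\Delta x-\Delta x^+),\Delta x^+\rangle-\langle\Delta\nabla f(x),\Delta x^+\rangle-\langle\Delta\lambda^+,\Delta x^+\rangle .$$
Cocoercivity of $\nabla f$ gives
$$-\langle\Delta\nabla f(x),\Delta x^+\rangle\le\tfrac{L_f}4\|\Delta x-\Delta x^+\|^2.$$
The dual update gives
$$\langle\Delta\lambda^+,\Delta x^+\rangle=\langle\Delta\lambda^+,L^\dagger(\Delta\lambda^+-\Delta\lambda)\rangle.$$
Expanding the inner products and using $G\succeq L_fI$, we obtain the standard estimate
$$\|\Delta q^+\|_H^2\le\|\Delta q\|_H^2-\tfrac12\|\Delta q-\Delta q^+\|_H^2. \tag{14}$$

*Step 2: a deterministic monotone operator.* Let $\bar f,\bar h$ be the sums of the nominal functions. On $\mathcal C\times\mathbb R^{n\times m}$, define
$$\mathcal A(x,y)=\big(\Pi\nabla\bar f(x)+\Pi y,\ (\partial\bar h)^{-1}(y)-x\big).$$
This operator is monotone, because the coupling terms cancel. It depends only on the nominal data. With $z^*=(x^*,y^*)$, condition (2) is equivalent to
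$$u:=(\Pi t,-s)\in\mathcal Az^*.$$
The vector $u$ is Gaussian with covariance $\sigma^2I$, in dimension $N=(n+1)m$.

On $\mathcal E_R$ we have $\|q^*\|_H\le A$. Hence the ball
$$\mathcal B=\{q:\|q-q^*\|_H\le A\}$$
contains $0$. By (14), it is invariant under $\Phi$.

Fix $q\in\mathcal B$, and put
$$e=\|q-\Phi q\|_H,\qquad\bar x=\Pi x^+,\qquad z=(\bar x,y^+).$$
By (14), $e\le\sqrt2A$. By (13),
$$y^+-y^*=G(x-x^+)-(\nabla f(x)-\nabla f(x^*))-(\lambda^+-\lambda^*).$$
Thus $\|z-z^*\|\le CA$. Both $z$ and $z^*$ therefore lie in the deterministic ball $Z=B(0,CR/\sqrt\gamma)$. By Theorem 3.1, outside an event of probability at most $\delta$,
$$\kappa(u)\le\frac{CR\sqrt{nm}}{\sqrt\gamma\,\sigma\delta}. \tag{15}$$

*Step 3: an error bound for the iteration.* Since $\|x^+\|_L=\|\lambda^+-\lambda\|_{L^\dagger}\le e$, we have
$$\|x^+-\bar x\|\le e/\sqrt\gamma.$$
By (13), the vector $p=y^++\nabla f(x^+)+\lambda^+$ satisfies $\|p\|\le Ce$. As $\Pi\lambda^+=0$,
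$$\|\Pi(\nabla f(\bar x)+y^+)\|\le\|p\|+L_f\|x^+-\bar x\|\le Ce/\sqrt\gamma. \tag{16}$$
Moreover, $x^+-s\in(\partial\bar h)^{-1}(y^+)$. Hence
$$v:=u+\big(\Pi(\nabla f(\bar x)+y^+),\ x^+-\bar x\big)\in\mathcal Az .$$
It follows from (5) that
$$\|x^+-x^*\|+\|y^+-y^*\|\le C(1+\kappa(u))\,e/\sqrt\gamma. \tag{17}$$

For the dual variable, use
$$\lambda^+-\lambda^*=p-(y^+-y^*)-(\nabla f(x^+)-\nabla f(x^*))$$
and $\|\cdot\|_{L^\dagger}\le\gamma^{-1/2}\|\cdot\|$. With (15) and a suitable $C_1$, this gives
$$\|\Phi q-q^*\|_H\le C(1+\kappa(u))\,e/\gamma\le\Gamma e .$$
Combine this inequality with (14). Since $\Gamma\ge1$, every $q\in\mathcal B$ satisfies
$$\|\Phi q-q^*\|_H\le\Big(1+\frac1{2\Gamma^2}\Big)^{-1/2}\|q-q^*\|_H\le(1-2\tau)\|q-q^*\|_H. \tag{18}$$
As $G\succeq I$, this proves (a).

*Step 4: quantization.* Let $\hat q^k=(\hat x^k,\lambda^k)$. We prove by induction that
$$\|\hat q^k-q^*\|_H\le A\theta^k .$$
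This holds for $k=0$. If it holds for $k$, then (14) gives
$$\|x^{k+1}-\hat x^k\|\le\|\Phi\hat q^k-\hat q^k\|_H\le2A\theta^k=l_k/2.$$
Hence no coordinate saturates. By (3), the error $\xi=\hat x^{k+1}-x^{k+1}$ satisfies
$$\|\xi\|\le2^{1-b}\sqrt{nm}\,A\theta^k.$$
We have $\hat q^{k+1}=\Phi\hat q^k+(\xi,L\xi)$. By (8),
$$\|(\xi,L\xi)\|_H=c^{-1/2}\|\xi\|\le\tau A\theta^k .$$
Now (18) gives
$$\|\hat q^{k+1}-q^*\|_H\le(1-2\tau+\tau)A\theta^k=A\theta^{k+1},$$
which completes the induction. Since $x^{k+1}$ is the primal part of $\Phi\hat q^k$, (b) follows.

*Step 5: the almost sure statement.* By Theorem 3.1, almost surely $\kappa(u)$ is finite for every ball of integer radius centered at $0$. Taking $v=u$ in (5) shows that there is at most one KKT pair. If one exists, repeat Steps 2 and 3 with a ball $\mathcal B$ containing the given initial state and with a sufficiently large $Z$. This gives (18) with some $\tau>0$. □

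### 6.3. Proof of Theorem 3.3

Constants may now also depend on $\mu_f$. The map $F=\Pi\nabla f$ from $\mathcal C$ to $\mathcal C$ is continuous and $\mu_f$-strongly monotone. It therefore has a monotone, $\mu_f^{-1}$-Lipschitz inverse on $\mathcal C$. In place of $\mathcal A$, use the deterministic monotone operator
$$\mathcal A'y=(\partial\bar h)^{-1}(y)-F^{-1}(-\Pi y).$$
Condition (2) becomes $x^*=F^{-1}(-\Pi y^*)$ and $u:=-s\in\mathcal A'y^*$. The bound on $y^+$ in Step 2 is unchanged, so (15) holds for $\mathcal A'$.

Put $\tilde x=F^{-1}(-\Pi y^+)$. By (16), $\|\tilde x-\bar x\|\le Ce/\sqrt\gamma$. Also,
$$u+(x^+-\tilde x)\in\mathcal A'y^+.$$
Thus (5) gives $\|y^+-y^*\|\le C\kappa(u)e/\sqrt\gamma$. Since $\|\tilde x-x^*\|\le\|y^+-y^*\|/\mu_f$, we recover (17). The rest of Appendix 6.2 applies unchanged. □

### 6.4. Proof of Corollary 3.4

Work on $\mathcal F$. Firm nonexpansiveness gives
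$$\|Jz-z^*\|^2\le\|z-z^*\|^2-\|z-Jz\|^2. \tag{19}$$
All iterates $z$ of either method remain within $R$ of $z^*$. Hence $Jz$ and $z^*$ lie in $Z$. Furthermore,
$$u+z-Jz\in\mathcal A(Jz).$$

If $\kappa(u)\le\Lambda$, then $\|Jz-z^*\|\le\Lambda\|z-Jz\|$. Together with (19) and (6), this proves (a).

For (b), stage $\ell$ starts at an anchor $a$ with $\|a-Ja\|\le\rho:=2^{-\ell}R$. For $\ell=0$, this follows from (19). Thus
$$\|a-z^*\|\le\rho+\omega(u,\rho).$$
Lieder's bound [12] for nonexpansive maps states that
$$\|a^j-Ja^j\|\le\frac{2\|a-z^*\|}{j+1}.$$
The stage therefore uses at most $5+4\omega(u,\rho)/\rho$ evaluations. Take expectations using (6), and sum over the stages. □

### 6.5. Proof of Theorem 4.1

Assume that $w(Z)>0$. Choose a polytope $P$ with vertices in $Z$ and $w(P)\ge w(Z)/2$. Let $\mathcal A=N_P$.

For an edge $E$ of $P$, let $\ell_E$ be its length, $e_E$ its unit direction, and $V_E\subset e_E^\perp$ its normal cone. Let $\alpha_E$ be the standard Gaussian measure of $V_E$ in $e_E^\perp$. The formula for the first intrinsic volume [24] reads
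$$w(P)=\frac1{\sqrt{2\pi}}\sum_E\alpha_E\ell_E .$$

Let $\mathcal H_E$ be the event that the projection $v$ of $u$ onto $e_E^\perp$ lies in the relative interior of $V_E$, and that
$$|\langle u,e_E\rangle|<\ell_E/(2\Lambda).$$
On this event, $v\in\mathcal Az$ for both endpoints $z$ of $E$. Let $z^*$ be a vertex maximizing $\langle u,\cdot\rangle$ on $P$, so that $u\in\mathcal Az^*$. One endpoint of $E$ is at distance at least $\ell_E/2$ from $z^*$. Hence $\kappa(u)>\Lambda$ on $\mathcal H_E$.

As $\Lambda\to\infty$,
$$\Lambda\,\mathbb P(\mathcal H_E)\to\frac{\alpha_E\ell_E}{\sigma\sqrt{2\pi}}.$$
The events for distinct parallel edges are disjoint. The events for nonparallel edges intersect with probability $O(\Lambda^{-2})$. Bonferroni's inequality gives
$$\liminf_{\Lambda\to\infty}\Lambda\,\mathbb P\{\kappa(u)>\Lambda\}\ge w(P)/\sigma,$$
as required. □

### 6.6. Proof of Theorem 4.2

Here $L_f=1$ and $c=1/4$. For small $t$, the multipliers
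$$y_1^*=(0,-1),\qquad y_2^*=(0,-1)+t_1+t_2$$
satisfy (2) at $x^*=0$. This solution is unique by strong convexity. The corresponding fixed point has $\lambda^*=(t_1,-t_1)$.

By (14), all iterates have norm $O(\|t\|)$. The points being projected in (4) are therefore within $O(\|t\|)$ of $(0,-1/4)$. This point lies in the interior of $N_{K_2}(0)$. Hence $x_2^k=0$ for all $k$ when $t$ is small.

Let $\alpha_k$ be the first coordinate of $x_1^k$, and let $\nu_k$ be the first coordinate of $\lambda_1^k-t_1$. Then $\alpha_0=0$ and $\nu_0\ne0$. We may assume that $|\nu_k|\le1/24$ for all $k$.

Agent 1 projects a point whose first coordinate is
$$p_k=\tfrac58\alpha_k-\tfrac14\nu_k,$$
and whose second coordinate is at most $-1/5$. The projection lies on the lower boundary of $K_1$. Its optimality condition gives
$$|p_k|=|\alpha_{k+1}|+\tfrac32\eta_k|\alpha_{k+1}|^{1/2}, \tag{20}$$
where the multipliers $\eta_k\ge1/5$ are bounded. In particular, $|\alpha_{k+1}|\le12p_k^2$. The dual update is
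$$\nu_{k+1}=\nu_k+\tfrac12\alpha_{k+1}.$$

Suppose that $|\alpha_k|\le|\nu_k|$, as holds for $k=0$. Then $|\alpha_{k+1}|\le12\nu_k^2\le|\nu_k|/2$, and
$$|\nu_{k+1}|\ge|\nu_k|(1-6|\nu_k|)\ge\tfrac34|\nu_k|\ge|\alpha_{k+1}|.$$
By induction, these inequalities hold for all $k$. They imply $|\nu_{k+1}|^{-1}\le|\nu_k|^{-1}+8$, so
$$|\nu_k|\ge\frac1{|\nu_0|^{-1}+8k}. \tag{21}$$

If $x^k\to0$ R-linearly, then (20) shows that $p_k\to0$ R-linearly. The same then holds for $\nu_k=\frac52\alpha_k-4p_k$, contradicting (21). □
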